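\documentclass[a4paper,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}
\title{How Many Components Survive Pruning in SBL With Non-Gaussian Noise?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $N$ observations in Gaussian noise, every local maximum of the marginal likelihood of sparse Bayesian learning (SBL) is attained with at most $N$ components. Recent pruning criteria allow for general noise, but they concern a single component and do not say how many survive together.

In this letter, we study the worst-case number $K_g(N)$ of surviving components for independent noise samples with a bounded density $g$. We prove a gap theorem: $K_g(N)=N$ if $g$ is a P\'olya frequency function of order three, and otherwise $K_g(N)\geq 2N-2$ for all large $N$. If $-\log g$ is convex and piecewise linear with $m$ kinks, then $K_g(N)=mN+O(1)$. For every density that is not log-concave, and for a generic log-concave one, $K_g(N)$ has the largest possible order, $N^2$.
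\end{abstract}

\section{Introduction}

Sparse Bayesian learning (SBL) \cite{tipping} selects columns of a dictionary by giving each weight its own prior variance and maximizing the marginal likelihood over these variances. A component whose variance is estimated as zero is pruned. For Gaussian noise, the optimal value of one variance given the others is known in closed form \cite{faul}, which is the basis of fast SBL (F-SBL) \cite{fast}. M\"oderl, Leitinger, and Fleury \cite{source} gave sufficient conditions for pruning and for retaining a component that do not require Gaussian noise. Their work raises the question of whether the estimate as a whole is still sparse in this generality.

For Gaussian noise, Wipf and Rao \cite{wipfrao} showed that every local maximum is attained with no more components than observations. Wipf and Wu \cite[Theorem~4]{wipfwu} obtained the same bound for a variational surrogate of the logistic marginal likelihood. Both results rest on the concavity of a log-determinant, a term that the exact marginal likelihood does not contain for other noise laws.

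Our tools come from two other fields. The first is total positivity \cite{schoenberg,karlin}, in which P\'olya frequency functions of order three were characterized by Weinberger \cite{weinberger}. The second is convex geometry. Property (H) below is modeled on the degree-two Hodge--Riemann relations for polytopes \cite{mcmullen,timorin}. We establish it by extending the $L^2$ proof of Pr\'ekopa's theorem \cite{prekopa,ck} from second to fourth derivatives.

\subsection*{Contribution}
We keep the Gaussian prior and determine how the noise density governs the number of retained components.
\begin{itemize}
\item We show that a product of $m$ P\'olya frequency functions of order three retains at most $mN$ components. For every $m$, this is sharp up to an additive constant.
\item We characterize the densities for which the bound of Wipf and Rao holds, and show that all others can retain at least $2N-2$ components for large $N$.
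\item We show that any failure of log-concavity allows order $N^2$ components. For Student-$t$ noise this can happen at the unique global maximizer.
\end{itemize}

\section{Signal Model and Sparse Bayesian Learning}

Let $\bm y=\bm A\bm x+\bm v$ with $\bm A=[\bm a_1\cdots\bm a_M]\in\R^{N\times M}$. The weights are independent zero-mean Gaussians with variances $t_i\geq0$. In the notation of \cite{source}, $t_i=\gamma_i^{-1}$, so component $i$ is pruned if $t_i=0$. The noise samples are independent with a bounded probability density function (PDF) $g$, which need not be smooth or even. The marginal likelihood is
\begin{equation}
L(\bm t)=\E\,G(\bm y-\bm A\bm x),\qquad G(\bm v)=\prod_{n=1}^N g(v_n).
\end{equation}
We write $\phi_t$ for the zero-mean Gaussian PDF with variance $t$, and $g_t=g*\phi_t$. Thus $\partial_tg_t=g_t''/2$.

The function $L$ depends on $\bm t$ only through $\sum_it_i\bm a_i\bm a_i^\T$. To avoid counting redundant components, such as repeated columns, we define
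\begin{equation}
K(\bm t)=\dim\operatorname{span}\{\bm a_i\bm a_i^\T: t_i>0\}.
\end{equation}
By Carath\'eodory's theorem for cones, the same covariance can be obtained with at most $K(\bm t)$ components. For a generic dictionary, $K(\bm t)$ is exactly the number of retained components whenever $K(\bm t)<N(N+1)/2$.

Let $K_g(N)$ be the largest value of $K(\bm t)$ over all $M$, $\bm A$, $\bm y$ and all local maximizers $\bm t\in[0,\infty)^M$ with $L(\bm t)>0$. Appending zero rows shows that $K_g$ is nondecreasing. Moreover,
\begin{equation}\label{eq:trivial}
N\leq K_g(N)\leq N(N+1)/2 .
\end{equation}
For the lower bound, take $\bm A=\bm I$ and all $y_n=v$, where $g_1''(v)>0$. The function $t\mapsto g_t(v)$ increases at $t=1$ and vanishes at infinity, so it has a local maximizer $t>1$.

We call a compact set $C\subset(0,\infty)^M$ a \emph{peak} of a continuous function if the maximum over $C$ exceeds the maximum over the boundary of $C$. A peak contains a local maximizer at which nothing is pruned. It persists under perturbations that are uniformly small on $C$.

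\section{Analysis of the Marginal Likelihood Under General Noise}

A function $h\geq0$ is a \emph{P\'olya frequency function of order $k$} (PF$_k$) if
\[
\det[h(p_i-q_j)]_{i,j=1}^l\geq0
\]
for all $l\leq k$ and almost all $p_1<\dots<p_l$, $q_1<\dots<q_l$. Log-concave functions are PF$_2$ \cite{karlin}; we understand log-concavity up to null sets. We call $h$ a \emph{PF$_k$ factor} if it meets the following assumptions:
\begin{enumerate}
\item[A1:] $h$ is bounded and PF$_k$.
\item[A2:] $0<\int e^{\theta v}h(v)\dd v<\infty$ for some $\theta\in\R$.
\end{enumerate}
For smooth $h>0$ let $D=-(\log h)''$ and, where $D>0$,
\begin{equation}
\Delta=D\,\big(2D-(\log D)''\big).
\end{equation}
The first lemma is classical in substance, cf.\ \cite{karlin,weinberger}. Appendix~\ref{app:pf} proves it in the form we need.

\begin{lemma}\label{lem:pf}
(a) A smooth $h>0$ with $D>0$ and $\Delta\geq0$ on $\R$ is PF$_3$.
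(b) Let $\epsilon>0$. If $h$ is a PF$_2$ factor, then $h*\phi_\epsilon$ has $D>0$. If $h$ is a PF$_3$ factor, then $h*\phi_\epsilon$ also has $\Delta\geq0$.
\end{lemma}

\subsubsection*{Remark 1} If $V$ is convex and its distributional second derivative is a nonzero log-concave function or a point mass, then $e^{-V}$ is PF$_3$. Indeed, $(V*\phi_\epsilon)''$ is positive and log-concave, so Lemma~\ref{lem:pf}(a) applies to $e^{-V*\phi_\epsilon}$, and PF$_3$ is preserved by almost everywhere limits. By a further limit, indicators of half-lines are PF$_3$.
\medskip

We next extend the conditions on $D$ and $\Delta$ to several variables. Let $F=e^{-V}$ be smooth near $\bm z\in\R^n$, and let $\mathcal P_k$ denote the polynomials of degree at most $k$ in $\bm\xi\in\R^n$. Substituting partial derivatives for $\bm\xi$, we define the bilinear form
\begin{equation}\label{eq:form}
\ip{Q,S}=\big(Q(\partial)S(\partial)F\big)(\bm z).
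\end{equation}
With $\tilde\xi_j=\xi_j+\partial_jV(\bm z)$ we have
\begin{equation}\label{eq:gram}
\ip{1,1}=F,\quad\ip{1,\tilde\xi_j}=0,\quad\ip{\tilde\xi_j,\tilde\xi_k}=-F\,\partial_j\partial_kV.
\end{equation}
We call $Q\in\mathcal P_2$ \emph{primitive} if it is orthogonal to $\mathcal P_1$. The function $F$ has \emph{property} (H) if, at every point, $\nabla^2V\succ0$ and $\ip{Q,Q}\geq0$ for all primitive $Q$. In that case $\mathcal P_2$ is the orthogonal sum of $\mathcal P_1$ and the primitive polynomials. Hence, by \eqref{eq:gram}, the form has exactly $n$ negative eigenvalues on $\mathcal P_2$.

For $n=1$ and $D>0$, the monic primitive polynomial is $Q=\tilde\xi^2-(D'/D)\tilde\xi+D$, and $\ip{Q,Q}=F\Delta$. Thus (H) reduces to $D>0$ and $\Delta\geq0$. An example is
\[
\omega_\alpha(s)=\cos^\alpha(s/\sqrt\alpha),\qquad s\in I_\alpha=\big(-\tfrac\pi2\sqrt\alpha,\tfrac\pi2\sqrt\alpha\big),
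\]
with $\alpha\geq1$, for which $D=\cos^{-2}(s/\sqrt\alpha)\geq1$ and $(\log D)''=2D/\alpha$. As $\alpha\uparrow\infty$, it tends to $e^{-s^2/2}$ from below.

\begin{lemma}\label{lem:H}
(a) Property (H) is preserved by invertible linear changes of variables and by products $F_1(\bm z_1)F_2(\bm z_2)$.

(b) Let $\alpha\geq12$ and $F(\bm z,s)=F_0(\bm z,s)\omega_\alpha(s)$, where $F_0$ is smooth and positive on $U\times\R$ and $U$ is open. Suppose that, on $U\times I_\alpha$, $F$ has property (H) and $-\nabla^2\log F\succeq c\bm I$ with $c>0$. Then $P(\bm z)=\int_{I_\alpha}F(\bm z,s)\dd s$ has both properties on $U$.
\end{lemma}
\begin{proof}
(a) Linear invariance is clear. For a product, the primitive space is the orthogonal sum of the primitive spaces of $F_1$ and $F_2$ and the span of the mixed products $\tilde\xi_{1,j}\tilde\xi_{2,k}$. The Gram matrix of the latter is $F_1F_2\,\nabla^2V_1\otimes\nabla^2V_2\succ0$.

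(b) Fix $\bm z$. Let $\ip{\cdot,\cdot}_s$ be the form of $F$ at $(\bm z,s)$, and let $\tau$ be the variable standing for $\partial_s$. For fixed polynomials, $\partial_s\ip{Q,S}_s=\ip{\tau Q,S}_s$.

Let $k\in\{1,2\}$, and let $Q(\bm\xi)\in\mathcal P_k$ be orthogonal to $\mathcal P_{k-1}$ with respect to $P$. Then $\int\ip{Q,S}_s\dd s=0$ for all $S(\bm\xi,\tau)$ of degree less than $k$, since $S=\tau$ gives a total derivative. By \eqref{eq:gram}, there is a unique $R_s(\bm\xi,\tau)$ of degree less than $k$ such that
\begin{equation}\label{eq:R}
\ip{R_s,S}_s=-\int_{\inf I_\alpha}^s\ip{Q,S}_{s'}\dd s'
\end{equation}
for all these $S$. Let $\dot R$ be the derivative of its coefficients with respect to $s$. Differentiating \eqref{eq:R} shows that $\tilde Q=Q+\tau R+\dot R$ is orthogonal to all these $S$ at every $s$. The product rule gives
\[
\partial_s\ip{2Q+\tau R,R}_s=\ip{\tilde Q,\tilde Q}_s-\ip{Q,Q}_s-\ip{\dot R,\dot R}_s.
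\]
We claim that the boundary terms vanish upon integration. At distance $d$ from an endpoint of $I_\alpha$, $F$ has exact order $d^\alpha$ and its $j$th derivatives are $O(d^{\alpha-j})$. The right side of \eqref{eq:R} is $O(d^{\alpha-2})$ at both ends, because the full integral is zero. By \eqref{eq:gram} and $\nabla\log F=O(d^{-1})$, the coefficients of $R$ are $O(d^{-4})$. Hence $\ip{2Q+\tau R,R}_s=O(d^{\alpha-11})\to0$, and
\begin{equation}\label{eq:key}
Q(\partial)^2P(\bm z)=\int_{I_\alpha}\big(\ip{\tilde Q,\tilde Q}_s-\ip{\dot R,\dot R}_s\big)\dd s .
\end{equation}

For $k=1$, let $\bm u^\T\bm\xi$ be the linear part of $Q$. Here $R$ is a scalar, and by \eqref{eq:gram} the integrand is at most $-c\|\bm u\|^2F$. This proves $-\nabla^2\log P\succeq c\bm I$.

For $k=2$, $\tilde Q$ is primitive, so $\ip{\tilde Q,\tilde Q}_s\geq0$. Taking $S=\tau$ in \eqref{eq:R} gives $\ip{\tau R,1}_s=-\ip{Q,1}_s$. Therefore $\ip{\dot R,1}_s=\ip{\tilde Q,1}_s=0$, and $\ip{\dot R,\dot R}_s\leq0$ by \eqref{eq:gram}. Thus \eqref{eq:key} is nonnegative.
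\end{proof}

By the heat equation, the Hessian of $L$ is a restriction of a form of type \eqref{eq:form}. This leads to the upper bound.

\begin{theorem}\label{thm:upper}
If $g$ is a product of $m$ PF$_3$ factors, then $K_g(N)\leq mN$.
\end{theorem}
\begin{proof}
Let $\bm t$ be a local maximizer with $L(\bm t)>0$. Repeat each row of $\bm A$ and $\bm y$ $m$ times, so that $G$ has one PF$_3$ factor per coordinate. Let $\bm B$ have the columns $\bm b_i=\sqrt{t_i}\bm a_i$ with $t_i>0$. Delete its zero rows, which contribute a positive constant to $L$. This leaves $n\leq mN$ rows.

Suppose that $\bm b_i\bm b_i^\T$, $i\leq n+1$, are linearly independent. For $\bm c\in\R^{n+1}$ put $Q_{\bm c}=\sum_ic_i(\bm b_i^\T\bm\xi)^2$ and
\[
T_\rho(\bm c)=\int G(\bm y-\bm B\bm u)\Big(\sum_ic_i\partial_{u_i}^2\Big)^2\rho(\bm u)\dd\bm u .
\]
For the standard Gaussian PDF $\phi$, $T_\phi(\bm c)/4$ is the second derivative of $L$ in the direction $(c_it_i)_i$. Hence $T_\phi\leq0$.

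\emph{Making the form definite.} Let $f(\bm z)=G(\bm y-\bm z)$ on the range $E$ of $\bm B$. Apply A2 to $\dim E$ coordinates that parameterize $E$, and bound the other factors. This shows that $f$ times a suitable exponential is integrable on $E$, with positive integral. Its Fourier transform is nonzero near the origin. Hence no nonzero differential operator on $E$ with constant coefficients annihilates the distribution $f$.

The map $S\mapsto(S(\partial)f)\circ\bm B$ is thus injective on quartic forms in the $\bm b_i^\T\bm\xi$. By duality, every linear functional on these forms is given by pairing with some smooth compactly supported $\chi(\bm u)$. We choose the functional $S\mapsto-\E S(\bm\zeta)$ with $\bm\zeta$ standard Gaussian. Then $T_\chi(\bm c)=-\E Q_{\bm c}(\bm\zeta)^2$, so $T_{\phi+\delta\chi}$ is negative definite for all $\delta>0$.

\emph{Smoothing.} On the cube with sides $I_\alpha$ let
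\[
\rho_\alpha(\bm u)=\big(1+\delta\chi(\bm u)/\phi(\bm u)\big)\prod_i\omega_\alpha(u_i).
\]
The form of $\phi$ is positive definite on primitive polynomials, by the proof of Lemma~\ref{lem:H}(a) and because $\Delta=2$ for $\phi_1$. This condition is stable under small $C^4$ perturbations on the support of $\chi$. Outside the support, Lemma~\ref{lem:H}(a) applies directly. We can therefore fix $\delta$ such that, for all large $\alpha$, $\rho_\alpha$ is positive, has property (H), and satisfies $-\nabla^2\log\rho_\alpha\succeq\bm I/2$.

Convolve each factor of $G$ with $\phi_\epsilon$ to obtain $G_\epsilon$. Since $\bm B$ has no zero row, dominated convergence shows that $T_{\phi+\delta\chi}$ stays negative definite for small $\epsilon$. Move the derivatives onto $G_\epsilon$ by partial integration and then take $\alpha$ large. It follows that $\bm c\mapsto Q_{\bm c}(\partial)^2P(\bm y)$ is negative definite for
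\[
P(\bm z)=\int G_\epsilon(\bm z-\bm B\bm u)\rho_\alpha(\bm u)\dd\bm u .
\]

\emph{Counting.} By Lemmas~\ref{lem:pf}(b) and \ref{lem:H}(a), the integrand has property (H). The Hessian of its negative logarithm is uniformly positive definite for $\bm z$ near $\bm y$. Applying Lemma~\ref{lem:H}(b) to each $u_i$ in turn shows that $P$ has property (H). Its form thus has only $n$ negative eigenvalues, a contradiction.
\end{proof}

The next theorem shows that the factor $m$ is necessary.

\begin{theorem}\label{thm:kinks}
Let $-\log g$ be finite, convex, and piecewise linear with finitely many kinks. If it has exactly $m$ kinks, then
\begin{equation}
m(N-m-1)\leq K_g(N)\leq mN .
\end{equation}
The lower bound also holds if it has more than $m$ kinks.
\end{theorem}
\begin{proof}
Up to a constant, $-\log g$ is a sum of nonnegative convex functions with one kink each. The upper bound follows from Remark~1 and Theorem~\ref{thm:upper}. For the lower bound we may assume $m(N-m-1)\geq2$, by \eqref{eq:trivial}.

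\emph{An exponential sum.} Let $b_1,\dots,b_{N-1}>0$, let $b_N=0$, and choose $y_N$ beyond all kinks. Consider the bounded function
\[
P(\bm y)=\int G(\bm y-s\bm b)\dd s .
\]
Row $n<N$ contributes a breakpoint $s=(y_n-c)/b_n$ for each kink $c$. Make rows $m+1,\dots,N-1$ nearly identical, so that their $j$th breakpoints form a cluster $C_j$. For $j\leq m$, place all breakpoints of row $j$ in the gap immediately to the left of $C_j$. Keep all breakpoints distinct.

Between breakpoints, $\bm h=\nabla\log G$ is constant and the logarithm of the integrand has slope $\sigma=-\bm b^\T\bm h$. On each such interval, row $1$ or row $m+1$ is beyond all its kinks and so has nonzero slope. A generic small change of $\bm b$ thus makes every $\sigma$ nonzero. Integrating piece by piece gives, for small $\bm z$,
\begin{equation}\label{eq:expsum}
P(\bm y+\bm z)=\sum_pw_p\,e^{\bm\ell_p^\T\bm z},\qquad\bm\ell_p=\bm h-\frac{\bm b^\T\bm h}{b_n}\bm e_n .
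\end{equation}
Here $p$ runs over the breakpoints, $n$ is the row of $p$, $\bm h$ is taken just left of $p$, and $\bm e_n$ is a standard basis vector. The weight $w_p$ is the integrand at $p$ times $1/\sigma(p-)-1/\sigma(p+)$. Since $\sigma$ decreases from positive to negative values, one weight is positive and all others are negative. Also $\sum_pw_p=P(\bm y)>0$. Consequently,
\begin{equation}\label{eq:lorentz}
\sum_pw_pq_p=0,\ \bm q\neq\bm0\quad\Longrightarrow\quad\sum_pw_pq_p^2<0 .
\end{equation}

\emph{The rank.} Let $J$ be the dimension of the span of the $\bm\ell_p\bm\ell_p^\T$. On $C_j$, $j\leq m$, the first $m$ entries of $\bm h$ form the vector
$\bm\eta_j=(h_+,\dots,h_+,h_-,\dots,h_-)^\T$
with $j$ entries $h_+$, where $h_+>0>h_-$ are the extreme slopes of $\log g$. These $m$ vectors are linearly independent.

Freeze the vectors $\bm h$ and regard $\bm\ell_p$ as a rational function of $\bm b$. Let $p\in C_j$ belong to row $n$. Take the block of $\bm\ell_p\bm\ell_p^\T$ with rows $m+1,\dots,N-1$ and columns $1,\dots,m$, divided by $-\bm b^\T\bm h/b_n$. As $b_1\uparrow\infty$ it tends to $\bm e_n\bm\eta_j^\T$. These limits are independent, so a corresponding minor is a nonzero rational function of $\bm b$. Hence $J\geq m(N-m-1)$ for generic $\bm b$.

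\emph{The first $J-1$ columns.} The last entry of $\bm\ell_p$ is a nonzero constant, and the $\bm\ell_p$ are not all equal. Therefore $\bm H=\sum_pw_p\bm\ell_p\bm\ell_p^\T$ has $H_{NN}>0$ and, by \eqref{eq:lorentz}, a negative direction. A quadratic form that vanishes on the null cone of an indefinite form is a multiple of it. So the matrices $\bm a\bm a^\T$ with $\bm a^\T\bm H\bm a=0$ span all symmetric $\bm W$ with $\operatorname{tr}\bm H\bm W=0$. We can thus choose null vectors $\bm a_1,\dots,\bm a_{J-1}$ for which the vectors $((\bm a_i^\T\bm\ell_p)^2)_p$ are linearly independent.

Put $\Lambda(\bm t)=\E P(\bm y-\sum_{i<J}\bm a_ix_i)$. Locally uniformly in the $\bm a_i$, \eqref{eq:expsum} yields
\[
\Lambda(\bm t)=P(\bm y)+\tfrac12\sum_it_i\,\bm a_i^\T\bm H\bm a_i-\bm t^\T\bm S\bm t+o(\|\bm t\|^2),
\]
where $\bm t^\T\bm S\bm t=-\frac18\sum_pw_p(\sum_it_i(\bm a_i^\T\bm\ell_p)^2)^2$. For our null vectors, $\bm S\succ0$ by \eqref{eq:lorentz}. As $\bm H$ is indefinite, we can move each $\bm a_i$ by $o(1)$ so that $\bm a_i^\T\bm H\bm a_i=4\delta(\bm S\bm1)_i$, with the unperturbed $\bm S$ and $\delta\downarrow0$. Then
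\[
\delta^{-2}\big(\Lambda(\delta\bm t)-P(\bm y)\big)\to2\bm t^\T\bm S\bm1-\bm t^\T\bm S\bm t
\]
locally uniformly. The limit has a strict maximum at $\bm t=\bm1$, so $\Lambda$ has a peak for small $\delta$.

\emph{The last column.} Append $\bm a_J=\bm b$ with variance $s_0^2r$ and observe $\bm y+s_0\bm b$. Then
\[
s_0L=\int\phi_r\Big(1+\frac s{s_0}\Big)\,\E G\Big(\bm y-s\bm b-\sum_{i<J}\bm a_ix_i\Big)\dd s .
\]
As $s_0\uparrow\infty$, this tends to $\phi_r(1)\Lambda(\bm t)$ locally uniformly, because $g$ has a finite first moment. The factor $\phi_r(1)$ has a strict maximum at $r=1$, so $L$ has a peak for large $s_0$. Since $\bm b^\T\bm\ell_p=0$ for all $p$, the $J$ outer products are linearly independent.
\end{proof}

\subsubsection*{Remark 2} Log-concavity alone does not improve the order of the upper bound in \eqref{eq:trivial}. The log-concave PDFs form a complete metric space in $L^1$, and those of Theorem~\ref{thm:kinks} with at least $N$ kinks are dense in it. For each of these and $N\geq4$, take the peak constructed with $m=\lfloor N/2\rfloor$, and perturb $\bm A$ so that no row is zero. On the peak, $L$ then depends continuously on $g$ in the uniform norm, since $L^1$-convergent sequences of log-concave PDFs are uniformly bounded. By Baire's theorem, a residual set of log-concave PDFs has $K_g(N)\geq\lfloor(N-1)^2/4\rfloor$ for all $N$.
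\medskip

Our last theorem covers every bounded PDF that is not PF$_3$. Its two parts are proved in Appendices~\ref{app:gap} and \ref{app:quad}.

\begin{theorem}\label{thm:gap}
(a) If $g$ is log-concave but not PF$_3$, then $K_g(N)\geq2N-2$ for all sufficiently large $N$.

(b) If $g$ is not log-concave, then $K_g(4d)\geq d^2+d$ for all $d\geq2$. Hence $K_g(N)$ has order $N^2$.
\end{theorem}

Together with Theorem~\ref{thm:upper} and \eqref{eq:trivial}, this gives, for every bounded PDF,
\begin{align}
g\text{ is PF}_3&\iff K_g(N)=N\ \text{for all }N\nonumber\\
&\iff\liminf_{N\uparrow\infty}K_g(N)/N<2 .\label{eq:iff}
\end{align}

\section{Classical Noise Models and a Global Example}

\subsection{Classical Noise Models}
Table~\ref{tab} applies the theorems to common noise laws. Its first row follows from Remark~1.

The uniform PDF is a product of two half-line indicators. It is not PF$_3$: for the support $[-3/2,3/2]$, the determinant of order three is negative near $p_i=q_i=i$.

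For $q>2$, the function $e^{-|v|^q}$ is the product of $e^{-\max(v,0)^q}$ and its reflection, both PF$_3$ by Remark~1. Now suppose that $e^{-|v|^q}$ itself is PF$_3$ for some $q>1$. By Lemma~\ref{lem:pf}(b), $g_\epsilon^2D$ is even and log-concave, since its logarithm has second derivative $-\Delta/D$. Its limit on $v>0$ is proportional to $v^{q-2}e^{-2v^q}$, which must then be nonincreasing and log-concave. This forces $q=2$. Within this family, the bound of Wipf and Rao therefore holds exactly for $q=1$ and $q=2$.

\begin{table}[t]
\centering
\caption{Worst-case number of retained components for large $N$}
\label{tab}
\begin{tabular}{ll}
\hline
Noise & $K_g(N)$\\
\hline
Gaussian, Laplace, logistic, Huber & $N$\\
Uniform; $e^{-|v|^q}$ with $q>2$ & between $2N-2$ and $2N$\\
$e^{-|v|^q}$ with $1<q<2$ & at least $2N-2$\\
Convex piecewise linear loss, $m$ kinks & $mN+O(1)$\\
Student-$t$; $e^{-|v|^q}$ with $0<q<1$ & order $N^2$\\
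\hline
\end{tabular}
\end{table}

\subsection{A Dense Global Maximizer for Student-$t$ Noise}
\label{sec:student}
Let $g(v)\propto(1+v^2)^{-\nu}$ with $\nu>1/2$. We construct a model with $N=4d$ and $M=d^2$ whose unique global maximizer prunes nothing. In particular, this maximizer is a fixed point of F-SBL.

For $|\kappa|<1$ let $v^2=(1-\kappa)/(1+\kappa)$. Two observations equal to $v$ with noiseless values $\pm(1+v^2)^{1/2}z$ have a likelihood proportional to
\[
F_\kappa(z)=(1+2\kappa z^2+z^4)^{-\nu}.
\]
Take $2d$ such pairs, with $F_\kappa$ for $z_1,\dots,z_d$ and $F_{-\kappa}$ for $z_{d+1},\dots,z_{2d}$. Let $\bm z=\sum_{k,l\leq d}x_{kl}(\bm e_k+\beta\bm e_{d+l})$. For $(\kappa,\beta)$ near $(0,1)$, $L$ is jointly smooth up to the boundary of the orthant and tends to zero uniformly as $\|\bm t\|\uparrow\infty$.

By \eqref{eq:derivs} in Appendix~\ref{app:quad}, each partial derivative of $\log L$ at $\bm t=\bm0$ equals $2\nu\kappa(\beta^2-1)$. For $\beta=1$, the second derivative in the direction $(c_{kl})$ is
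\begin{multline}\label{eq:student}
-\big(6\nu+O(\kappa^2)\big)\Big[\sum_k\Big(\sum_lc_{kl}\Big)^2+\sum_l\Big(\sum_kc_{kl}\Big)^2\Big]\\
-16\nu^2\kappa^2\sum_{k,l}c_{kl}^2 .
\end{multline}
For $c_{kl}\geq0$ the bracket is at least $2\sum c_{kl}^2$. Thus, for $\beta=1$, the origin is the strict maximizer in a neighborhood that does not depend on small $\kappa$. For $\kappa=0$ it is the unique global maximizer, because $F_0(z)<1$ for $z\neq0$. By uniform convergence this remains true for some small $\kappa>0$, which we fix. Then \eqref{eq:student} is negative definite.

Now take $\beta$ slightly above $1$. All global maximizers lie in a neighborhood of the origin on which $\log L$ is strictly concave, so there is only one. It is invariant under permutations of $k$ and of $l$, so its entries are equal. They are positive, because the gradient at the origin is now positive. The latter is the retention criterion of \cite[Theorem~2]{source}, met here by all $N^2/16$ columns at once.

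\section{Conclusion and Outlook}
The sparsity of SBL depends strongly on the noise model. By \eqref{eq:iff}, the classical bound holds precisely for P\'olya frequency densities of order three. Any other bounded density asymptotically at least doubles the worst-case number of components. Every positive integer occurs as the limit of $K_g(N)/N$, and without log-concavity the growth is quadratic.

These are worst-case statements about the exact marginal likelihood. Except in Section~\ref{sec:student}, the lower bounds concern local maximizers. We have not determined the growth of $K_g$ for every log-concave density. For $e^{-|v|^q}$ with $1<q<2$, we do not know whether it is linear.

\appendix
\subsection{Proof of Lemma~\ref{lem:pf}}\label{app:pf}
For smooth $h>0$ let $W_k=\det[(-1)^jh^{(i+j)}]_{i,j=0}^{k-1}$. Direct computation gives $W_1=h$, $W_2=h^2D$ and, where $D>0$, $W_3=h^3D\Delta$.

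(a) Suppose that the successive Wronskians of three functions $u_0,u_1,u_2$ are positive, positive, and nonnegative. Then $u_1/u_0$ is strictly increasing and $u_2/u_0$ is a convex function of it. So the leading determinants of $[u_j(p_i)]$ at increasing points have the same three signs. Apply this to $u_i(q)=h^{(i)}(p-q)$, whose Wronskians are the $W_k$. The resulting determinants are the Wronskians of the functions $p\mapsto h(p-q_j)$. A second application proves the claim.

(b) Write
\[
(h*\phi_\epsilon)(v-z)=\iint\phi_{\epsilon/2}(v-p)\,h(p-q)\,\phi_{\epsilon/2}(q-z)\dd p\dd q .
\]
Differentiate in $v$ and $z$ and apply the Cauchy--Binet formula twice. This expresses $W_k$ of $h*\phi_\epsilon$ as an integral of $\det[h(p_i-q_j)]$ over increasing $k$-tuples. The weight is a product of Gaussians and two Vandermonde determinants, and is positive. Hence $W_k\geq0$ if $h$ is PF$_k$, and $W_2$ is either positive everywhere or identically zero. In the second case $h*\phi_\epsilon$ is an exponential function, contrary to A2.

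\subsection{Proof of Theorem~\ref{thm:gap}(a)}\label{app:gap}
We first place two components on one observation, using an artificial exponential weight. We then produce this weight for many such blocks with a single further observation.

\emph{One block.} By Lemma~\ref{lem:pf}(b), each $g_\epsilon$ has $D>0$. Since $g_\epsilon\to g$ almost everywhere, Lemma~\ref{lem:pf}(a) gives $\epsilon$ and $v$ with $\Delta(v)<0$. Put
\[
u_{1,2}=(\log g_\epsilon)'(v)\pm\sqrt{D(v)},\qquad y_*=v+(u_1+u_2)\epsilon/2 .
\]
With $w=u_1x_1+u_2x_2$ define
\begin{align*}
\Lambda(t_1,t_2)&=\E\big[g(y_*-x_1-x_2)e^{w}\big]\\
&=e^{(u_1^2t_1+u_2^2t_2)/2}\,g_{t_1+t_2}(y_*-u_1t_1-u_2t_2).
\end{align*}
The derivative $\partial_{t_j}$ acts as $Q_j(\partial)/2$, where $Q_j=(\xi-u_j)^2$. At $\bm t^0=(\epsilon/2,\epsilon/2)$, the gradient and Hessian of $\Lambda$ are thus positive multiples of $\ip{Q_j,1}$ and $\ip{Q_i,Q_j}$, for the form of $g_\epsilon$ at $v$.

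Now $Q_{1,2}=(\tilde\xi\mp\sqrt D)^2$, so by \eqref{eq:gram} they are a basis of the orthogonal complement of $1$ in $\mathcal P_2$. On this complement the form diagonalizes with entries $-g_\epsilon D<0$ and $g_\epsilon\Delta<0$. Hence there are $c>0$ and $0<r<\epsilon/2$ with
\begin{equation}\label{eq:block}
\Lambda(\bm t)\leq\Lambda(\bm t^0)e^{-c\|\bm t-\bm t^0\|^2}\quad\text{for }\|\bm t-\bm t^0\|\leq r .
\end{equation}

\emph{Many blocks.} Take $n=N-1$ independent blocks with variances $\bm t=(\bm t_1,\dots,\bm t_n)$ in the ball $C$ given by $\sum_k\|\bm t_k-\bm t^0\|^2\leq r^2$. Reweight the law of block $k$ by $g(y_*-x_{k1}-x_{k2})e^{w_k}/\Lambda(\bm t_k)$. Let $p_{\bm t}$ be the resulting PDF of $Z=\sum_kw_k$, and let $\psi_k$ be the characteristic function of the centered $w_k$.

Given $x_{k1}+x_{k2}$, the variable $w_k$ is Gaussian with variance bounded below, since $u_1\neq u_2$. So $|\psi_k(\theta)|\leq e^{-c'\theta^2}$ with a uniform $c'>0$. The third absolute moments are uniformly bounded, and the variance $\sigma^2(\bm t_k)$ of $w_k$ is smooth in $\bm t_k$. Since $\sum_k\|\bm t_k-\bm t^0\|\leq r\sqrt n$, we obtain
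\[
\prod_k\psi_k(\theta/\sqrt n)\to e^{-\sigma_0^2\theta^2/2},\qquad\sigma_0=\sigma(\bm t^0),
\]
uniformly on $C$. Fourier inversion and dominated convergence give
$\sigma_0\sqrt{2\pi n}\,\sup_zp_{\bm t}(z)\leq1+o(1)$
uniformly on $C$. At the center of $C$ they give $\sigma_0\sqrt{2\pi n}\,p_{\bm t}(z_0)\to1$, where $z_0$ is the mean of $Z$ there. Put
\[
q_{\bm t}(z)=e^{-z}p_{\bm t}(z)\prod_k\Lambda(\bm t_k).
\]
By \eqref{eq:block}, the values of $q_{\bm t}(z_0)$ on the boundary of $C$ are at most $e^{-cr^2}(1+o(1))$ times the value at the center. So $C$ is a peak of $\bm t\mapsto q_{\bm t}(z_0)$ for every large $n$.

\emph{The dictionary.} Fix such an $n$. Use the $2n$ columns $\bm e_k+\lambda u_j\bm e_N$, whose outer products are linearly independent. Observe $y_k=y_*$ for $k\leq n$ and $y_N=\lambda z_0$. Then
\[
\lambda L(\bm t)=\int q_{\bm t}(z)\,\lambda g\big(\lambda(z_0-z)\big)\dd z .
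\]
The function $q_{\bm t}$ is the density of $Z$ under the prior weighted by $\prod_kg(y_*-x_{k1}-x_{k2})$. It is thus a Gaussian mixture with bounded mass and variance bounded below, so it is bounded and Lipschitz uniformly on $C$. Hence $\lambda L(\bm t)\to q_{\bm t}(z_0)$ uniformly as $\lambda\uparrow\infty$, and $C$ is a peak of $L$ for large $\lambda$.

\subsection{Proof of Theorem~\ref{thm:gap}(b)}\label{app:quad}
Let $F_j\geq0$ be bounded, even, and not null. Put $\varphi_j(r)=\log(F_j*\phi_r)(0)$ and $\Psi(\bm\Sigma)=\log\E\prod_jF_j(z_j)$, where $\bm z$ is zero-mean Gaussian with covariance $\bm\Sigma$. Differentiating the expectation in a symmetric direction $\bm W$ applies $\frac12\sum_{j,k}W_{jk}\partial_j\partial_k$ to the integrand. At $\bm\Sigma=\operatorname{diag}(r_j)\succ0$, terms of odd order in any coordinate vanish. The first two derivatives are therefore
\begin{equation}\label{eq:derivs}
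\begin{aligned}
\Psi'[\bm W]&=\sum_j\varphi_j'(r_j)W_{jj},\\
\Psi''[\bm W]&=\sum_j\varphi_j''(r_j)W_{jj}^2+4\sum_{j<k}\varphi_j'(r_j)\varphi_k'(r_k)W_{jk}^2 .
\end{aligned}
\end{equation}
If the $F_j$ are smooth with bounded derivatives, this extends to $\bm\Sigma=\bm0$ by continuity.

\emph{A pair of observations.} Some $g_\epsilon$ has $D(v_0)<0$ at some $v_0$, since otherwise $g$ would be an almost everywhere limit of log-concave functions. Let $F^v(z)=g(v-z)g(v+z)$. Rotating two independent Gaussians gives
\[
g_\epsilon(v_0-z)g_\epsilon(v_0+z)=\int\phi_{\epsilon/2}(v-v_0)\,(F^v*\phi_{\epsilon/2})(z)\dd v .
\]
The second derivative of the left side at $z=0$ is $-2g_\epsilon(v_0)^2D(v_0)>0$. Hence, for some $v$, the function $\varphi(r)=\log(F^v*\phi_r)(0)$ increases at $r=\epsilon/2$.

This function is analytic and tends to $-\infty$, so it has an isolated local maximizer $r_*>0$, with $\varphi''<0$ on a punctured neighborhood. By the intermediate value theorem, there are $r_2<r_*<r_1$ in this neighborhood with
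\[
\varphi'(r_1)<0<\varphi'(r_2),\qquad r_1\varphi'(r_1)+r_2\varphi'(r_2)=0 .
\]

\emph{The dictionary.} Put $\beta=\sqrt{r_2/r_1}$. Let $\bm A_0$ have the $2d$ columns $\bm e_k\pm\beta\bm e_{d+k}$ and the $d^2-d$ columns $\bm e_k+(\beta+\delta)\bm e_{d+l}$, $k\neq l$, where $k,l\leq d$. Their outer products are linearly independent. Stack $\bm A_0$ and $-\bm A_0$ to form $\bm A$, and let $\bm y=v\bm1$. Then $\log L=\Psi(\bm A_0\operatorname{diag}(\bm t)\bm A_0^\T)$ with all $F_j=F^v$.

Give the columns of the first group variance $r_1/2$ and the others variance $0$. Then $\bm\Sigma=\operatorname{diag}(r_1\bm I,r_2\bm I)\succ0$, so $\log L$ extends smoothly to a full neighborhood of this $\bm t$. For $\delta=0$, \eqref{eq:derivs} shows that the gradient vanishes and the Hessian $\bm H$ is negative definite. The implicit function theorem gives a locally unique strict maximizer $\bm t(\delta)$ of the extension, with $\bm t'(0)=-\bm H^{-1}\bm q$. Here $\bm q$ equals $2\beta\varphi'(r_2)>0$ on the second group and $0$ on the first.

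Simultaneous permutations of $k$ and $l$ preserve $L$, so the entries of $\bm t(\delta)$ in the second group are equal. Since $\bm q^\T\bm t'(0)>0$, they are positive for small $\delta>0$. All $d^2+d$ components are then retained.

\end{document}
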